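\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Two-sided bounds for the asymptotic normality of the maximum likelihood estimator through its median bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kolmogorov distance between a standardised Maximum Likelihood Estimator (MLE) and the normal distribution is at least the median bias of the estimator. We prove a converse. In every steep canonical one-parameter exponential family, and at every sample size, the suprema of these two quantities over the parameter space agree up to an absolute factor. We also give a local bound, and a two-sided bound for arbitrary parametrisations. It follows that the canonical MLE is asymptotically normal uniformly in the parameter if and only if the skewness of the family is bounded. The central step shows that the normal families are the only ones in which every mean is a median, as conjectured by Letac, Mattner and Piccioni. The proofs combine the Delta method with a monotone signed entropy and a compactness argument.
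\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\hat\theta_n$ be the maximum likelihood estimator (MLE) of a scalar parameter, based on i.i.d.\ observations $X_1,\ldots,X_n$. Write $\theta_0$ for the true value and $i(\theta)$ for the Fisher information in one observation. It has been known since \cite{Fisher} that, in regular models,
\[
W_n=\sqrt{n\,i(\theta_0)}\,(\hat\theta_n-\theta_0)\xrightarrow[n\to\infty]{\mathrm d}Z\sim\mathcal N(0,1).
\]
Our purpose is to determine the size of the error in this approximation, from above and from below, with constants that depend neither on $n$ nor on the model. We measure the error by
\begin{equation}
\label{aim}
d_K(W_n,Z)=\sup_{z\in\R}\left|\Prob_{\theta_0}(W_n\le z)-\Phi(z)\right|
\qquad\text{and}\qquad
\Delta_n=\sup_{\theta_0\in\Theta}d_K(W_n,Z),
\end{equation}
where $\Phi$ is the standard normal distribution function. Its density is denoted by $\phi$.

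We consider one-parameter exponential families, with density or mass function
\[
f(x|\theta)=\exp\{k(\theta)T(x)-A(\theta)+S(x)\}
\]
on a fixed support and $\theta$ in an open interval $\Theta$. The parametrisation is \emph{canonical} if $k(\theta)=\theta$. The following assumptions are in force throughout.
\begin{itemize}
\item[(E1)] $T(X_1)$ is not constant, $k$ is continuously differentiable with $k'>0$, and $k(\Theta)$ is the interior of the natural parameter space.
\item[(E2)] The family is \emph{steep}: $q(\theta)=\E_\theta[T(X_1)]$ maps $\Theta$ onto the interior of the convex hull of the support of $T(X_1)$.
\end{itemize}
Condition (E2) is equivalent to the divergence of the mean at each finite endpoint of the natural parameter space, and it holds whenever that space is open \citep[Chapters 8 and 9]{BN}. Under it the MLE is determined by
\begin{equation}
\label{MLEfunc}
q(\hat\theta_n)=\frac1n\sum_{j=1}^nT(X_j).
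\end{equation}
If the right-hand side is an endpoint of the support, we let $\hat\theta_n$ be the corresponding endpoint of $\Theta$, which may be infinite. The law of $T(X_1)$ may be continuous, discrete or singular.

Taking $z=0$ in \eqref{aim} gives a lower bound in terms of the median bias,
\[
\Delta_n\ge B_n:=\sup_{\theta\in\Theta}|b_n(\theta)|,\qquad b_n(\theta)=\Prob_\theta(\hat\theta_n\le\theta)-\tfrac12 .
\]
This bound records only how often the estimator falls below its target. We show that nothing else matters: there is an absolute constant $C$ such that, for every canonical family and every $n\ge1$,
\begin{equation}
\label{headline}
B_n\le\Delta_n\le C\,B_n .
\end{equation}
Theorem \ref{thm:main} contains this statement, a version at a single $\theta_0$, and a version for any parametrisation. We also obtain the following.
\begin{itemize}
\item No reparametrisation improves on the canonical one by more than an absolute factor.
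\item If the skewness of $T(X_1)$ is unbounded over $\Theta$, then $\Delta_n\ge1/2$ for every $n$ and every parametrisation. If it is bounded, and the family is not normal, then the canonical $\Delta_n$ has exact order $n^{-1/2}$.
\item The MLE is median-unbiased at some sample size only if $T(X_1)$ is normal.
\end{itemize}

Earlier work on the MLE concentrates on upper bounds. \cite{Pfanzagl} obtained the order $n^{-1/2}$ on compact parameter sets. \cite{AR} gave explicit bounds for smooth test functions by Stein's method, and \cite{AL} sharpened them by applying the Delta method to \eqref{MLEfunc}. Their decomposition of the error is our starting point. Bounds of order $n^{-1/2}$ in the Kolmogorov and Wasserstein distances are due to \cite{PM}, \cite{Pinelis} and \cite{AG}. These results have the right order in $n$ for a fixed model, but they do not come with lower bounds that match their dependence on the model. For sums of independent variables, reverse Berry--Esseen inequalities with an additive remainder were proved by \cite{HB}, and \cite{Hall} studied sets of points that determine the rate of convergence. On a fixed Wiener chaos, \cite{NP} proved a two-sided bound in terms of two cumulants.

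The case $B_n=0$ of \eqref{headline} is a characterisation problem. \cite{LMP} proved that a natural exponential family $(P_\lambda)_{\lambda\in\R}$ is normal if $\lambda$ is always a median of $P_\lambda$. They conjectured the same conclusion when the \emph{mean} of $P_\lambda$ is always a median. The first condition is linear in the generating measure, while the second is not. We know of no published proof of the conjecture, and we give one in Theorem \ref{thm:rigid}.

Section \ref{sec:main} presents the bounds and compares them with that of \cite{AL}. They rest on one proposition, which is proved in Section \ref{sec:median}. Section \ref{sec:examples} treats examples.

\section{Two-sided bounds on the distance to normality for the MLE}
\label{sec:main}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Any dependence on a parameter is shown by a subscript.

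Put $Y=\sum_{j}T(X_j)$ and $\lambda=k(\theta)$. The laws of $Y$ form a steep natural exponential family
\[
P_\lambda(\mathrm dy)=e^{\lambda y-\Lambda(\lambda)}\mu(\mathrm dy),\qquad\lambda\in\mathcal I,
\]
where $\mathcal I$ is the interior of the natural parameter space. For any such family, define the following functions of $\lambda$:
\begin{gather*}
m=\Lambda',\qquad\sigma^2=\Lambda'',\qquad\gamma=\Lambda'''/\sigma^3,\qquad s=\E_\lambda[(Y-m)^+],\\
b=P_\lambda(Y\le m)-\tfrac12,\qquad d=\sup_z|P_\lambda(Y\le m+\sigma z)-\Phi(z)|.
\end{gather*}
Note that $2s=\E_\lambda|Y-m|\le\sigma$. We also use the arc length $t=\int\sigma\dd\lambda$ as a coordinate on $\mathcal I$. Then
\begin{equation}
\label{ode}
\frac{\mathrm d\lambda}{\mathrm dt}=\frac1\sigma,\qquad
\frac{\mathrm dm}{\mathrm dt}=\sigma,\qquad
\frac{\mathrm d\log\sigma}{\mathrm dt}=\frac\gamma2,\qquad
\frac{\mathrm d(1/\sigma)}{\mathrm d\lambda}=-\frac\gamma2 .
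\end{equation}
Increasing affine maps of $Y$ preserve $\gamma$, $b$, $d$ and differences of $t$. We can therefore \emph{centre} the family at any given point, so that $\lambda=t=\Lambda=m=0$ and $\sigma=1$ there. We then write $F$ for the distribution function of $P_0$. A centred family has three elementary properties.
\begin{itemize}
\item[(F1)] By the Cauchy--Schwarz inequality, $t^2\le\lambda m$. By steepness, $\lambda m\to\infty$ at both ends of $\mathcal I$.
\item[(F2)] If $\gamma$ is bounded on $\{|t|\le L\}$, then $t$ takes every value in $[-L,L]$. Otherwise \eqref{ode} would keep $\lambda m$ bounded at one end of $\mathcal I$.
\item[(F3)] The Kullback--Leibler divergence $D=\KL(P_\lambda\|P_0)=\lambda m-\Lambda$ is given in the coordinate $t$ by $\int_0^t\int_0^v\sigma(v)/\sigma(u)\dd u\dd v$. If $|\gamma|\le K$ on $\mathcal I$, it follows that $D\ge e^{-K/2}(|t|-1)$.
\end{itemize}

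We need two lemmas. The first shows that any nontrivial bound on the median bias forces exponential tails.

\begin{lemma}
\label{lem:apriori}
Let $0<\varepsilon\le1/2$. Suppose that $P_\lambda(Y\le m)\ge\varepsilon$ and $P_\lambda(Y\ge m)\ge\varepsilon$ whenever $|t(\lambda)-t(\lambda_0)|\le1$. Then, at $\lambda_0$,
\[
\E\exp\left(\frac{\varepsilon^3|Y-m|}{4s}\right)\le3,\qquad\sigma\le C_\varepsilon s,\qquad|\gamma|\le C_\varepsilon .
\]
\end{lemma}

\begin{proof}
Centre at $\lambda_0$. By (F1) there is a $\lambda_1>0$, with mean $m_1$, such that $\lambda_1m_1=\varepsilon^2/2$, and $t(\lambda_1)\le1$. Both $D(\lambda_1)$ and $\Lambda(\lambda_1)$ lie in $[0,\varepsilon^2/2]$. The inequalities of Markov and Pinsker give
\[
s(0)/m_1\ge P_0(Y\ge m_1)\ge P_{\lambda_1}(Y\ge m_1)-\varepsilon/2\ge\varepsilon/2 .
\]
Hence $\lambda_1\ge\varepsilon^3/(4s(0))$, so that $\Lambda(\varepsilon^3/(4s(0)))\le1/8$. The same argument applies to negative $\lambda$, and $2e^{1/8}<3$. The last two claims follow from the first and from $2s\le\sigma$.
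\end{proof}

The second lemma transfers information from nearby parameters to the centre. For a centred family let
\begin{equation}
\label{Udef}
U_\lambda(y)=e^{-\lambda^2/2}\int_{(-\infty,y]}e^{\lambda x}\dd(F-\Phi)(x)=e^{\Lambda(\lambda)-\lambda^2/2}P_\lambda(Y\le y)-\Phi(y-\lambda).
\end{equation}

\begin{lemma}
\label{lem:tilt}
Let $L\ge1$ and $\eta\le1/(10L^3)$. Suppose that a centred family satisfies $|\gamma|+d\le\eta$ on $\{|t|\le2L\}$. Then this set contains every $\lambda\in[-L,L]$, and for such $\lambda$ and all real $y$,
\[
|U_\lambda(y)|\le C\eta(1+|\lambda|^3),\qquad|F(y)-\Phi(y)|\le C_L\,\eta\,e^{-L|y|}.
\]
\end{lemma}

\begin{proof}
By \eqref{ode}, $|\log\sigma|\le1/10$ on $\{|t|\le2L\}$. Together with (F2), this gives the first claim and $|\Lambda'''|\le2\eta$ on $[-L,L]$. Therefore
\[
|\sigma^2-1|\le2\eta|\lambda|,\qquad|m-\lambda|\le\eta\lambda^2,\qquad|\Lambda-\lambda^2/2|\le\eta|\lambda|^3/3 .
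\]
The Kolmogorov distance between $P_\lambda$ and $\mathcal N(\lambda,1)$ is at most $d+C|m-\lambda|+C|\sigma^2-1|$, and the bound on $U_\lambda$ follows. Next,
\[
\Phi(y)-F(y)=e^{L^2/2}\int_{(y,\infty)}e^{-Lx}\dd U_L(x).
\]
Integration by parts bounds its modulus by $2e^{L^2/2-Ly}\sup|U_L|$. For $y<0$, use $U_{-L}$ in the same way.
\end{proof}

The main difficulty lies in the next statement, whose proof occupies Section \ref{sec:median}.

\begin{proposition}
\label{prop:key}
There is an absolute constant $C_0\ge1$ such that, in every steep natural exponential family and at every $\lambda_0\in\mathcal I$,
\[
\min\{1,|\gamma(\lambda_0)|+d(\lambda_0)\}\le C_0\sup_{\lambda\in\mathcal I}e^{-|t(\lambda)-t(\lambda_0)|/C_0}\,|b(\lambda)| .
\]
\end{proposition}

Returning to the MLE, we define the \emph{local median bias}
\[
\beta_n(\theta_0)=\sup_{\theta\in\Theta}|b_n(\theta)|\exp\left(-\frac{\sqrt n}{C_0}\left|\int_{\theta_0}^\theta\sqrt{i(u)}\dd u\right|\right)\le B_n .
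\]
A parameter value is thus discounted exponentially in the number of standard errors that separate it from $\theta_0$. The Delta method replaces the map
\[
Q(z)=\frac{\sqrt{n\,i(\theta_0)}}{q'(\theta_0)}\left\{q\left(\theta_0+\frac z{\sqrt{n\,i(\theta_0)}}\right)-q(\theta_0)\right\}
\]
by the identity. We extend $Q$ by $-\infty$ to the left of its domain and by $+\infty$ to the right, and take the right-continuous version. The cost of the linearisation is the deterministic quantity
\[
\delta_n(\theta_0)=\sup_{z\in\R}|\Phi(Q(z))-\Phi(z)| .
\]

\begin{theorem}
\label{thm:main}
Assume (E1) and (E2), and let $n\ge1$ and $\theta_0\in\Theta$.
\begin{itemize}
\item[(i)] In any parametrisation, $\left|d_K(W_n,Z)-\delta_n(\theta_0)\right|\le C_0\,\beta_n(\theta_0)$, and
\begin{equation}
\label{twosided}
c\left(B_n+\sup_\theta\delta_n(\theta)\right)\le\Delta_n\le C\left(B_n+\sup_\theta\delta_n(\theta)\right).
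\end{equation}
\item[(ii)] In the canonical parametrisation, $d_K(W_n,Z)\le C\beta_n(\theta_0)$, and hence $B_n\le\Delta_n\le CB_n$. Moreover, for every bounded Lipschitz function $h$, with $h(\pm\infty)$ read as $0$,
\begin{equation}
\label{smooth}
\left|\E[h(W_n)]-\E[h(Z)]\right|\le C\left(\|h\|_\infty+\|h'\|_\infty\right)\beta_n(\theta_0).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Centre the family of $Y$ at $k(\theta_0)$ and write $\beta=\beta_n(\theta_0)$. We have $i=k'^2\,\mathrm{Var}[T(X_1)]$ and $q'=k'\,\mathrm{Var}[T(X_1)]$. Hence $\mathrm dt=\sqrt{n\,i}\dd\theta$, and \eqref{MLEfunc} gives $b_n(\theta)=b(k(\theta))$ and
\[
\Prob_{\theta_0}(W_n\le z)=F(Q(z)).
\]
By Proposition \ref{prop:key}, $\sup|F-\Phi|\le C_0\beta$, which is the first claim of (i). It implies $|\Delta_n-\sup\delta_n|\le C_0B_n$. Since $B_n\le\Delta_n$, we obtain \eqref{twosided}.

In the canonical case, $Q$ is the mean function $m$ of the centred family. If $\beta=0$, Proposition \ref{prop:key} gives $\gamma\equiv0$, and $W_n$ is exactly normal. We may therefore assume that $\beta$ is positive and smaller than a suitable absolute constant. Put $L=4\sqrt{\log(1/\beta)}$, so that $C_0\beta e^L\le1/10$ and $L\geq 2$. Applying Proposition \ref{prop:key} at each point with $|t|\le L$ gives
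\begin{equation}
\label{nearby}
|\gamma|+d\le C_0\beta e^{|t|}\qquad(|t|\le L).
\end{equation}
By (F2), this set is a compact interval $[z_-,z_+]$ of values of $\lambda$, with $t(z_\pm)=\pm L$. On it, \eqref{ode} gives $|\log\sigma|\le C_0\beta e^{|t|}$. So $\lambda/t$ and $m/t$ lie in $[e^{-1/10},e^{1/10}]$, and $|m-\lambda|\le C\beta e^{|t|}$. Consequently
\begin{equation}
\label{lin}
|\Phi(m)-\Phi(\lambda)|\le C\beta e^{|t|}\phi(t/2)\le C\beta e^{-|\lambda|}.
\end{equation}
Outside $[z_-,z_+]$, the numbers $z$ and $Q(z)$ have the same sign and modulus at least $L/2$, while $\Phi(-L/2)\le\beta^2$. Thus $\delta_n(\theta_0)\le C\beta$, and (i) gives $d_K(W_n,Z)\le C\beta$.

Finally, \eqref{nearby} and Lemma \ref{lem:tilt} give $|F(y)-\Phi(y)|\le C\beta e^{-|y|}$. With \eqref{lin}, this yields
\[
|\Prob(W_n\le z)-\Phi(z)|\le C\beta e^{-|z|/2}\qquad(z_-\le z\le z_+).
\]
Each of $W_n$ and $Z$ leaves $[z_-,z_+]$ with probability at most $C\beta$. Projecting both variables onto this interval and integrating by parts proves \eqref{smooth}.
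\end{proof}

\begin{remark}
\textbf{(1)} The quantity $B_n$ does not depend on the parametrisation. No parametrisation, even one that depends on $n$, can therefore reduce $\Delta_n$ below an absolute multiple of its canonical value.\\
\textbf{(2)} Proposition \ref{prop:key} does not require $Y$ to be a sum of independent terms. The theorem thus holds for dependent data whose joint law is a steep one-parameter exponential family, with $n\,i$ replaced by the total information. An example is an Ising model on a finite graph with unknown external field.\\
\textbf{(3)} In a multi-parameter family with open natural parameter space, the proposition applies along every line. The largest Kolmogorov distance to normality, over all parameters and all standardised linear forms in the sufficient statistic, is then at most $C_0$ times their largest median bias, whatever the dimension.
\end{remark}

We can now decide when the normal approximation is uniform over $\Theta$.

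\begin{corollary}
\label{cor:skew}
Let $K\in[0,\infty]$ be the supremum over $\Theta$ of the absolute skewness of $T(X_1)$. If $K=\infty$, then $B_n=1/2$ for every $n$. If $K<\infty$, then
\begin{equation}
\label{skewbounds}
c\min\left\{1,\frac K{\sqrt n}\right\}\le B_n\le\frac{C(1+K)}{\sqrt n}.
\end{equation}
In particular, the following are equivalent: $K<\infty$; $\Delta_n\to0$ in the canonical parametrisation; $\Delta_n<1/2$ for some $n$ in some parametrisation.
\end{corollary}

\begin{proof}
For the family of $Y$ we have $\sup|\gamma|=K/\sqrt n$. If $B_n<1/2$, this is finite by Lemma \ref{lem:apriori}. Proposition \ref{prop:key} gives the lower bound in \eqref{skewbounds}.

For the upper bound, centre the family of a single $T(X_1)$ at any point and let $a=1/(1+K)$. By the last identity in \eqref{ode}, $\sigma\le2$, $|m|\le4$ and $\Lambda\le2$ on $\mathcal I\cap[-a,a]$. Steepness then forces $[-a,a]\subset\mathcal I$. Since $\E_0[Y^2e^{\lambda Y}]=e^\Lambda(\sigma^2+m^2)$, we get
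\[
\E_0|Y|^3\le a^{-1}\E_0[Y^2e^{a|Y|}]\le C(1+K).
\]
The Berry--Esseen theorem at the origin completes \eqref{skewbounds}. The equivalences follow from Theorem \ref{thm:main}.
\end{proof}

The median bias also controls the tails of the likelihood ratio test. Let $R_n$ be the square root of twice the log-likelihood ratio for testing $\theta=\theta_0$, with the sign of $\hat\theta_n-\theta_0$. Finite-sample comparisons of $R_n$ with $Z$ in several classical families can be found in \cite{Harremoes}.

\begin{corollary}
For all $n\ge1$, $\theta_0\in\Theta$ and $r\in\R$,
\[
|\Prob_{\theta_0}(R_n\le r)-\Phi(r)|\le CB_n\,e^{-r^2/2}.
\]
\end{corollary}

\begin{proof}
If $C_0B_n\ge1$, this follows from Chernoff's bound. Otherwise $|\gamma|+d\le C_0B_n$ on $\mathcal I$. Centre at $k(\theta_0)$ and let $r>0$; negative $r$ is treated in the same way. By (F2) and (F3), $r^2=2D(\lambda)$ for some $\lambda>0$. With $v=\lambda\sigma(\lambda)$,
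\[
e^{r^2/2}\,\Prob(R_n>r)=\E_\lambda\left[e^{-v(Y-m)/\sigma};\,Y>m\right].
\]
The right-hand side is within $2d(\lambda)$ of $M(v)=\E[e^{-vZ};Z>0]$, while $e^{r^2/2}\Phi(-r)=M(r)$. Now $r^2=2\int_0^\lambda u\,\sigma(u)^2\dd u$, so $r=\lambda\sigma(\lambda^*)$ for some $\lambda^*\in[0,\lambda]$. By \eqref{ode}, $|1/v-1/r|\le\sup|\gamma|/2$. As $|M'(v)|\le\phi(0)/v^2$, we get $|M(v)-M(r)|\le CB_n$.
\end{proof}

For comparison, \citet[Theorem 2.2]{AL} bound the left-hand side of \eqref{smooth} by
\[
\frac{\|h'\|_\infty}{\sqrt n}(2+\varrho_3)+\E\left[(\hat\theta_n-\theta_0)^2\right]\left(\frac{2\|h\|_\infty}{\epsilon^2}+\frac{\|h'\|_\infty\sqrt{n\,i(\theta_0)}}{2|q'(\theta_0)|}\sup_{|\theta-\theta_0|\le\epsilon}|q''(\theta)|\right).
\]
Here $\varrho_3$ is the standardised third absolute moment of $T(X_1)$, and $\epsilon$ is the radius of a suitable neighbourhood of $\theta_0$.
\begin{itemize}
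\item Their first term bounds the error of the central limit theorem. It is replaced here by $\beta_n$, which vanishes for normal families.
\item Their second term bounds the linearisation error through the mean squared error, which may be infinite. It is replaced by $\delta_n$, and in the canonical case $\delta_n$ is itself dominated by $\beta_n$.
\item They combine the two errors by the triangle inequality. By \eqref{twosided}, these errors cannot cancel in the Kolmogorov distance throughout $\Theta$, so this splitting loses only an absolute factor in $\Delta_n$.
\end{itemize}
Their bound has the advantage of numerical constants. Our $C_0$ comes from a compactness argument, and we do not obtain a value for it.

\section{Exponential families in which the mean is nearly a median}
\label{sec:median}

We first treat families with no median bias at all, and then deduce Proposition \ref{prop:key}.

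\subsection{An entropy inequality for the Rayleigh distribution}

Write $\ell(x)=x-1-\log x$, and let $p_0(w)=we^{-w^2/2}$, $w>0$, be the Rayleigh density. Its mean is $\sqrt{\pi/2}$.

\begin{lemma}
\label{lem:ray}
There is a continuous function $J$ on $[2/\pi,\infty)^2$, zero at $(1,1)$ and positive elsewhere, with the following property. If $p_+$ and $p_-$ are probability densities on $(0,\infty)$ with means $x\sqrt{\pi/2}$ and $y\sqrt{\pi/2}$, where $x,y\ge2/\pi$, then
\[
\KL(p_+\|p_0)+\KL(p_-\|p_0)-2\ell\left(\frac{x+y}2\right)-\frac\pi4(x-y)^2\ge J(x,y).
\]
\end{lemma}

\begin{proof}
For $x>0$, choose $a=a(x)$ so that a variable $\xi$ with density proportional to $e^{aw}p_0(w)$ has mean $\bar x=x\sqrt{\pi/2}$. By the Gibbs inequality,
\[
\KL(p_+\|p_0)\ge I(x):=a\bar x-\log\int_0^\infty e^{aw}p_0(w)\dd w .
\]
Here $I(1)=0$ and $I'=a\sqrt{\pi/2}$. Put $\rho(x)=\E[\xi]\,\E[1/\xi]$, so that $\rho(1)=\pi/2$. Integration by parts gives $\E[1/\xi]=\bar x-a$ and $\E[\xi^2]=2+a\bar x$. Hence $\rho=\bar x(\bar x-a)$ and $\mathrm d\bar x/\mathrm da=\mathrm{Var}[\xi]=2-\rho$. It follows that
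\begin{equation}
\label{rho}
x\rho'=\rho-\frac\pi2x^2\,\frac{\rho-1}{2-\rho},\qquad
I(x)=\frac\pi4\ell(x^2)+\omega(x),\qquad
\omega(x):=\int_1^x\frac{\pi/2-\rho(w)}w\dd w .
\end{equation}
Let $\tau=(x+y)/2$. Since $\ell(x^2)+\ell(y^2)-(x-y)^2=2\ell(xy)$, the stated inequality holds with
\[
J(x,y)=\frac\pi2\ell(xy)-2\ell(\tau)+\omega(x)+\omega(y).
\]
It remains to prove that $J$ is positive away from $(1,1)$.

\emph{Step 1: $\omega(x)\ge0$ for $x<1$.} Here $a<0$, and $\rho=\E[V^2]/(\E V)^2$ for a positive variable $V$ with density proportional to $e^{aw-w^2/2}$. Rescale $V$ to have the same mean as $|Z|$. The logarithm of the ratio of their densities is $c_0+c_1w+c_2w^2$ with $c_1<0$. Two distinct densities with the same mean cross at least twice. This polynomial therefore has two positive roots $w_1,w_2$, and so $c_2>0$. The difference of the densities has the sign of $(w-w_1)(w-w_2)$. Integrating the product of the two gives $\E[V^2]>\E[Z^2]$, that is, $\rho>\pi/2$.

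\emph{Step 2: a lower bound for $x>1$.} Let $\bar\rho(x)=1+(\pi-2)/(1+x)$, so that $\bar\rho(1)=\rho(1)$. At any $x\ge1$ where $\rho=\bar\rho$, \eqref{rho} gives
\[
\frac{x(\rho-\bar\rho)'}{\pi-2}=\frac1{\pi-2}+\frac{1+2x}{(1+x)^2}-\frac\pi2\,\frac{x^2}{x+3-\pi}\le\frac1{\pi-2}+\frac34-\frac\pi{2(4-\pi)}<0 .
\]
Thus $\rho<\bar\rho$ on $(1,\infty)$. Put $u=x-1$. Integrating, and using $\log(1+z)>2z/(2+z)$ for $z>0$, we find
\begin{equation}
\label{omega}
\omega(x)\ge\left(\frac\pi2-1\right)\log\left(1+\frac{u^2}{4x}\right)>\left(\frac\pi2-1\right)\frac{2u^2}{8x+u^2}\qquad(x>1).
\end{equation}

\emph{Step 3: positivity of $J$.} By symmetry, assume $x\ge y$. If $\tau\le1$, then $xy\le\tau^2\le1$ and $\ell(xy)\ge\ell(\tau^2)\ge2\ell(\tau)$. If $y\ge1$, then $xy-1\ge2(\tau-1)\ge0$, and convexity again gives $\ell(xy)\ge2\ell(\tau)$. In both cases $J\ge(\pi/2-1)\ell(xy)$. So $J=0$ forces $xy=\tau=1$, that is, $x=y=1$.

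The remaining case is $y<1<\tau$. Put $v=1-y$, so that $0<v<u$ and $v\le1-2/\pi$. Let
\[
z=xy+v^2=1+y(u-v)=1+2y(\tau-1).
\]
Since $2y\ge4/\pi>1$, convexity gives $\frac\pi2\ell(z)\ge\pi y\,\ell(\tau)\ge2\ell(\tau)$. Convexity also gives $\ell(xy)\ge\ell(z)-v^2\ell'(z)$, and
\[
\ell'(z)=\frac{y(u-v)}{xy+v^2}\le\frac{u-v}{x+v^2}.
\]
Using $\frac\pi2v\le\frac\pi2-1$, Step 1 and \eqref{omega}, we obtain
\[
\frac{J(x,y)}{\pi/2-1}>\frac{2u^2}{8x+u^2}-\frac{v(u-v)}{x+v^2}=\frac{2x(u-2v)^2-u^2v(u-3v)}{(8x+u^2)(x+v^2)}.
\]
The numerator is nonnegative if $u\le3v$. If $u>3v$, then $u<3(u-2v)$ and $u<x$, whence $u^2v(u-3v)\le3vx(u-2v)^2\le2x(u-2v)^2$.
\end{proof}

\subsection{The exact case}

\begin{theorem}
\label{thm:rigid}
Suppose that, in a steep natural exponential family, $m(\lambda)$ is a median of $P_\lambda$ for every $\lambda\in\mathcal I$. Then every $P_\lambda$ is normal.
\end{theorem}

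We compare $P_\lambda$ with the normal law that has the same mean and the same mean absolute deviation. The proof shows that the relative entropy of the right half, minus that of the left half, is monotone in $\lambda$.

\begin{proof}
By Lemma \ref{lem:apriori}, $|\gamma|\le C$ and $2s\le\sigma\le Cs$ on $\mathcal I$. By (F2), $t$ maps $\mathcal I$ onto $\R$.

\emph{Step 1: there is a density.} If $\lambda'>\lambda$, then $P_{\lambda'}(Y\le m(\lambda))\le1/2$. Letting $\lambda'\downarrow\lambda$, and arguing likewise from the other side, we get
\[
P_\lambda(Y\le m)=P_\lambda(Y\ge m)=\tfrac12 .
\]
An endpoint of the support cannot be an atom, because its mass would tend to $1$ as $\lambda$ tends to the corresponding end of $\mathcal I$. With $m'=m(\lambda')$ and $\lambda'\to\lambda$,
\begin{align*}
P_\lambda(Y\le m')-P_\lambda(Y\le m)&=P_{\lambda'}(Y>m')-P_\lambda(Y>m')\\
&=\int_\lambda^{\lambda'}\E_u[Y-m(u);\,Y>m']\dd u=(s+o(1))(\lambda'-\lambda).
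\end{align*}
So the distribution function of $P_\lambda$ has derivative $s/\sigma^2$ at $m$. Centre the family at an arbitrary point. The likelihood ratio $\mathrm dP_0/\mathrm dP_\lambda$ is continuous and equals $e^{-D(\lambda)}$ at $m(\lambda)$. By steepness, each $P_\lambda$ therefore has a density $f_\lambda$ that is positive and continuous on $m(\mathcal I)$, and
\begin{equation}
\label{density}
f_\lambda(m(\lambda))=\frac{s(\lambda)}{\sigma(\lambda)^2},\qquad f_0(m(\lambda))=e^{-D(\lambda)}\frac{s(\lambda)}{\sigma(\lambda)^2}.
\end{equation}

\emph{Step 2: the signed entropy is bounded.} Since $|\log\sigma|\le C|t|$, (F3) and \eqref{density} give $|\log f_0(m)|\le C(1+D)$. Also $f_0(m)\dd m\le e^{-D}\dd t$. Hence
\[
\E_0\left[\log^2f_0(Y)\right]\le C\int_\R(1+D)^2e^{-D}\dd t\le C .
\]
Let $g_\lambda$ be the density of $\mathcal N(m,2\pi s^2)$. Lemma \ref{lem:apriori} bounds $\E_0[\log^2g_0(Y)]$. As the centre was arbitrary,
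\begin{equation}
\label{L2}
\E_\lambda\left[\log^2\frac{f_\lambda(Y)}{g_\lambda(Y)}\right]\le C\qquad(\lambda\in\mathcal I).
\end{equation}
In particular, the function
\[
\mathcal L(\lambda)=\int\sgn(w-m)\,f_\lambda(w)\log\frac{f_\lambda(w)}{g_\lambda(w)}\dd w
\]
is bounded. It is unchanged by increasing affine maps of $Y$.

\emph{Step 3: the signed entropy is monotone.} Let $a_j^+$ and $a_j^-$ be the $j$th moments under $P_\lambda$ of the positive and negative parts of $Y-m$. Thus $a_1^\pm=s$ and $a_2^++a_2^-=\sigma^2$. The two halves have equal mass, so the normalising constant of $g_\lambda$ cancels and
\[
\mathcal L=\int\sgn(w-m)f_\lambda\log f_\lambda\dd w+\frac{a_2^+-a_2^-}{4\pi s^2}.
\]
We differentiate in $\lambda$, using $\partial_\lambda f_\lambda=(w-m)f_\lambda$, $\partial_\lambda m=\sigma^2$ and \eqref{density}:
\begin{gather*}
\partial_\lambda s=\tfrac12(a_2^+-a_2^-),\qquad\partial_\lambda(a_2^+-a_2^-)=a_3^++a_3^--4\sigma^2s,\\
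\partial_\lambda\int\sgn(w-m)f_\lambda\log f_\lambda\dd w=\int|w-m|f_\lambda\log f_\lambda\dd w+2s-2s\log\frac s{\sigma^2}.
\end{gather*}
The last term comes from the moving point $m$. Differentiation under the integral is justified by \eqref{L2}, the exponential moments of $Y$ and the Cauchy--Schwarz inequality.

The quantity $\mathcal D=s^{-1}\partial_\lambda\mathcal L$ is also invariant under increasing affine maps. To evaluate it at a given point, we may assume that $m=0$ and $2\pi s^2=1$ there. Then $g_\lambda(w)=\phi(w)=se^{-w^2/2}$. The functions $p_\pm(w)=wf_\lambda(\pm w)/s$ are probability densities on $(0,\infty)$, and $p_0(w)=w\phi(w)/s$. Hence
\[
\frac1s\int|w|f_\lambda\log f_\lambda\dd w=\KL(p_+\|p_0)+\KL(p_-\|p_0)+2\log s-\frac{a_3^++a_3^-}{2s},
\]
while
\[
\frac1s\,\partial_\lambda\frac{a_2^+-a_2^-}{4\pi s^2}=\frac{a_3^++a_3^-}{2s}-2\sigma^2-\pi(a_2^+-a_2^-)^2 .
\]
The third moments cancel. With $x=2a_2^+$ and $y=2a_2^-$, we are left with
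\begin{equation}
\label{dissip}
\mathcal D=\KL(p_+\|p_0)+\KL(p_-\|p_0)-2\ell\left(\frac{x+y}2\right)-\frac\pi4(x-y)^2 .
\end{equation}
The means of $p_+$ and $p_-$ are $x\sqrt{\pi/2}$ and $y\sqrt{\pi/2}$. The Cauchy--Schwarz inequality gives $s^2\le a_2^\pm/2$, that is, $x,y\ge2/\pi$. By Lemma \ref{lem:ray}, $\mathcal D\ge J(x,y)\ge0$.

\emph{Step 4: conclusion.} The function $\mathcal L$ is bounded, and $\mathrm d\mathcal L/\mathrm dt=(s/\sigma)\mathcal D\ge c\mathcal D$ for all real $t$. So $\mathcal D\to0$ along some sequence $t\to+\infty$, and along some sequence $t\to-\infty$. Consider either sequence, with the normalisation of Step 3 at each of its points.

Since $x+y=2\sigma^2\le C$ and $J(x,y)\to0$, we have $(x,y)\to(1,1)$. By \eqref{dissip}, $\KL(p_\pm\|p_0)\to0$. Pinsker's inequality gives $\int|w|\,|f_\lambda-\phi|\dd w\to0$, and therefore $\int|f_\lambda-\phi|=2\int(\phi-f_\lambda)^+\to0$. Thus $\log(f_\lambda/\phi)\to0$ in $P_\lambda$-probability, and \eqref{L2} yields $\mathcal L\to0$.

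The monotone function $\mathcal L$ has limit $0$ at both ends, so it vanishes identically. Then $\mathcal D\equiv0$, which forces $x=y=1$ and $p_+=p_-=p_0$. Hence $f_\lambda=g_\lambda$.
\end{proof}

\subsection{The approximate case}

Theorem \ref{thm:rigid} first gives stability without a rate.

\begin{lemma}
\label{lem:compact}
Consider centred steep families, indexed by $j$, such that $\sup_{|t|\le L}|b_j|\to0$ for every $L$. Then $|\gamma_j(0)|+d_j(0)\to0$.
\end{lemma}

\begin{proof}
It suffices to prove convergence along a further subsequence of any subsequence. Fix $L$. For large $j$, Lemma \ref{lem:apriori} with $\varepsilon=1/4$ gives $|\gamma_j|\le C$ on $\{|t|\le L\}$, and (F2) applies. By \eqref{ode} and the Arzel\`a--Ascoli theorem, we may assume that $\log\sigma_j$, $\lambda_j$, $m_j$ and $\Lambda_j$, viewed as functions of $t$, converge locally uniformly on $\R$. The limit of $\lambda_j$ is strictly increasing, and its range is an open interval $\mathcal I_\infty\ni0$. We may also assume that $P_{j,0}$ converges weakly to a law $P$.

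On compact subsets of $\mathcal I_\infty$, the moment generating functions are bounded for large $j$. By uniform integrability they converge, with all their derivatives and locally uniformly, to that of $P$. In particular $P$ has mean $0$ and variance $1$. Moreover, $P_{j,\lambda}$ converges weakly to the tilt $P_\lambda$ of $P$ for each $\lambda\in\mathcal I_\infty$.

The arc length of the limit family maps $\mathcal I_\infty$ onto $\R$. So $\mathcal I_\infty$ is the whole interior of its natural parameter space, and $t^2\le\lambda m$ shows that it is steep. By the portmanteau theorem, $P_\lambda(Y\le m)\ge1/2$ and $P_\lambda(Y\ge m)\ge1/2$ on $\mathcal I_\infty$. Theorem \ref{thm:rigid} gives $P=\mathcal N(0,1)$, and the claim follows.
\end{proof}

To obtain a linear rate, we divide the deviation from normality by its size and pass to a linear equation. This scheme is borrowed from elliptic regularity theory; see \cite{Simon}. A convolution equation related to \eqref{conv} below is used by \cite{LMP}.

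\begin{proof}[Proof of Proposition \ref{prop:key}]
Write $\mathcal E=\min\{1,|\gamma|+d\}$. Suppose that, for every integer $j\ge1$, the inequality fails with $C_0=j$ in some family, at a point with coordinate $t_0$.

\emph{Step 1: choice of the centre.} Let $M=\sup_te^{-|t-t_0|/j}\mathcal E_j(t)\in(0,1]$. Both $\mathcal E_j(t)$ and $j|b_j(t)|$ are at most $Me^{|t-t_0|/j}$. Choose $t_1$ with $e^{-|t_1-t_0|/j}\mathcal E_j(t_1)\ge M/2$. Put $\eta_j=\mathcal E_j(t_1)\in(0,1]$ and centre the family at $t_1$. By the triangle inequality,
\begin{equation}
\label{select}
\mathcal E_j\le2\eta_je^{|t|/j},\qquad|b_j|\le\frac{2\eta_j}j\,e^{|t|/j}.
\end{equation}
Lemma \ref{lem:compact} shows that $\eta_j\to0$. For each $L\geq1$ and all large $j$, Lemma \ref{lem:tilt} therefore applies with $\eta=3\eta_j$.

\emph{Step 2: passage to the limit.} Let $G_j=(F_j-\Phi)/\eta_j$. For each $L$ and all large $j$, we have $|G_j(y)|\le C_Le^{-L|y|}$. Along a subsequence, $G_j$ converges weak-$*$ in $L^\infty(\R)$ to a function $G$ that obeys all these bounds. Then
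\[
\alpha_j(\lambda):=\frac{e^{\Lambda_j(\lambda)-\lambda^2/2}-1}{\eta_j}=-\lambda e^{-\lambda^2/2}\int_\R e^{\lambda x}G_j(x)\dd x
\]
converges locally uniformly, with all its derivatives, to the function $\alpha$ defined by the same integral with $G$ in place of $G_j$. Since $\Lambda_j=\lambda^2/2+\log(1+\eta_j\alpha_j)$,
\begin{equation}
\label{alpha}
\alpha(0)=\alpha'(0)=\alpha''(0)=0,\qquad\frac{m_j(\lambda)-\lambda}{\eta_j}\to\alpha'(\lambda),\qquad\frac{\gamma_j(0)}{\eta_j}\to\alpha'''(0).
\end{equation}
Evaluate \eqref{Udef} at $y=m_j=m_j(\lambda)$, integrate by parts and divide by $\eta_j$:
\[
e^{-\lambda^2/2}\left\{e^{\lambda m_j}G_j(m_j)-\lambda\int_{-\infty}^{m_j}e^{\lambda x}G_j(x)\dd x\right\}=\frac{(1+\eta_j\alpha_j)(\frac12+b_j)-\Phi(m_j-\lambda)}{\eta_j}.
\]
By \eqref{select} and \eqref{alpha}, the right-hand side tends to $\alpha/2-\phi(0)\alpha'$ locally uniformly. The integral on the left also converges locally uniformly, by weak-$*$ convergence and equicontinuity. Hence $G_j\circ m_j$ converges locally uniformly to a continuous function. The maps $m_j$ are increasing homeomorphisms that tend to the identity. So $G$ may be taken continuous, and $G_j\to G$ locally uniformly. The tail bounds make this convergence uniform on $\R$. As $\eta_j=|\gamma_j(0)|+d_j(0)$ for large $j$, we get
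\begin{equation}
\label{nontrivial}
|\alpha'''(0)|+\sup|G|=1 .
\end{equation}
Now set
\[
u_\lambda(y)=e^{-\lambda^2/2}\left\{e^{\lambda y}G(y)-\lambda\int_{-\infty}^ye^{\lambda x}G(x)\dd x\right\},
\]
which is the limit of $U_{j,\lambda}(y)/\eta_j$. Lemma \ref{lem:tilt} and the identity above give, for all real $\lambda$ and $y$,
\begin{equation}
\label{limit}
|u_\lambda(y)|\le C(1+|\lambda|^3),\qquad u_\lambda(\lambda)=\tfrac12\alpha(\lambda)-\phi(0)\alpha'(\lambda).
\end{equation}

\emph{Step 3: the linear equation has only the zero solution.} Solving the second relation in \eqref{limit} for $G(\lambda)$ shows that $G$ is continuously differentiable. Let $H(x)=\int_0^xG'(w)/\phi(w)\dd w$. Then
\[
\partial_yu_\lambda(y)=\phi(y-\lambda)H'(y),\qquad u_\lambda(-\infty)=0,\qquad u_\lambda(+\infty)=\alpha(\lambda).
\]
For $0\le v\le1$, integration by parts and \eqref{limit} give
\[
|H(\lambda+v)-H(\lambda)|=\left|\int_\lambda^{\lambda+v}\frac{\partial_yu_\lambda(y)}{\phi(y-\lambda)}\dd y\right|\le C(1+|\lambda|^3).
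\]
So $H$ grows at most polynomially, and we may integrate by parts again to get
\begin{gather*}
u_\lambda(\lambda)=\phi(0)H(\lambda)+\int_{-\infty}^0w\phi(w)H(\lambda+w)\dd w,\\
\alpha(\lambda)=\int_\R w\phi(w)H(\lambda+w)\dd w,\qquad\alpha'(\lambda)=\int_\R(w^2-1)\phi(w)H(\lambda+w)\dd w .
\end{gather*}
The second relation in \eqref{limit} becomes
\begin{equation}
\label{conv}
H=\kappa*H,\qquad\kappa(w)=\left(\sqrt{\pi/2}\,|w|+1-w^2\right)\phi(w).
\end{equation}
The Fourier transform $\hat\kappa$ is smooth, with bounded derivatives of every order. The identity $\int_0^\infty e^{-w^2/2}\sin(\zeta w)\dd w=e^{-\zeta^2/2}\int_0^\zeta e^{v^2/2}\dd v$ gives
\[
1-\hat\kappa(\zeta)=\zeta e^{-\zeta^2/2}\int_0^\zeta\left(e^{v^2/2}-1\right)\dd v .
\]
This is positive for real $\zeta\ne0$, and it equals $\zeta^4/6+O(\zeta^6)$ near $0$. By \eqref{conv}, the tempered distribution $\hat H$ is supported at the origin, so $H$ is a polynomial. For a polynomial, $H-\kappa*H$ equals $H^{(4)}/6$ plus a combination of higher derivatives. Hence $H$ has degree at most $3$.

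It follows that $\alpha=\phi*H'$ is a polynomial of degree at most $2$, and \eqref{alpha} gives $\alpha\equiv0$. Convolution with $\phi$ preserves the leading term of a polynomial, so $H'\equiv0$. Then $G$ is constant, and it is zero because it vanishes at infinity. This contradicts \eqref{nontrivial}.
\end{proof}

\section{The bounds in specific models}
\label{sec:examples}

The first two examples illustrate the global and the local bound. The last subsection shows which features of the statements are needed.

\subsection{The Generalised Gamma distribution}

Let $X_1$ have density proportional to $x^{\nu-1}\exp\{-(x/\theta)^p\}$ on $(0,\infty)$, with $\nu,p>0$ known. This is the main example of \cite{AL}. Put $a=n\nu/p$. The variable $\Gamma_a=\sum_j(X_j/\theta_0)^p$ has the standard Gamma law with shape $a$, and
\[
B_n=\Prob(\Gamma_a\le a)-\frac12,\qquad Q(z)=\sqrt a\left\{\left(1+\frac z{p\sqrt a}\right)^p-1\right\}\quad(z>-p\sqrt a).
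\]
Neither these quantities nor the law of $W_n$ depend on $\theta_0$. By Theorem \ref{thm:main}, $d_K(W_n,Z)$ lies between two absolute multiples of $B_n+\delta_n$, for all $n$, $\nu$ and $p$ simultaneously. As $a\to\infty$ with $p$ fixed,\[
\sqrt{2\pi a}\,B_n\to\frac13,\qquad\sqrt{2\pi a}\,\delta_n\to\frac{|p-1|}{pe}.
\]
Here $K=2\sqrt{p/\nu}$ is finite. More generally, $K\le2$ whenever $T(X_1)$ has a log-concave density \citep[Lemma 2]{BE}. Corollary \ref{cor:skew} gives uniform asymptotic normality of the canonical MLE in all these families.

\subsection{Families with unbounded skewness}

The binomial, Poisson, negative binomial and inverse Gaussian natural families have $K=\infty$. For them, $\Delta_n\ge1/2$ at every sample size and in every parametrisation. The local bound is still informative.

Consider the log-odds in the Bernoulli model with success probability $p$, for which the MLE has infinite mean squared error. Here $\sigma=\sqrt{np(1-p)}$ and $|\mathrm d\sigma/\mathrm dt|\le1/2$. The Berry--Esseen theorem gives $|b|\le C/(1+\sigma)$. Hence $\beta_n\le C/(1+\sigma)$ at the true parameter, and Theorem \ref{thm:main} yields
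\[
d_K(W_n,Z)\le\frac C{1+\sqrt{np(1-p)}}.
\]
This is the correct order for all $n$ and $p$, because the binomial law has an atom of this order.

\subsection{Limits of the results}

\textbf{(1)} The local median bias cannot be replaced by $|b_n(\theta_0)|$. The latter vanishes whenever $T(X_1)$ has a symmetric density under $\theta_0$.

\smallskip\noindent
\textbf{(2)} The median bias cannot be replaced by the skewness in \eqref{headline}. Let $\mu$ give mass $e^{-j^2/(2\tau^2)}$ to each integer $j$. By Poisson summation, up to an additive constant,
\[
\Lambda(\lambda)=\frac{\tau^2\lambda^2}2+\log\left(1+2\sum_{j\ge1}e^{-2\pi^2\tau^2j^2}\cos(2\pi j\tau^2\lambda)\right).
\]
So $K=O(\tau^3e^{-2\pi^2\tau^2})$ as $\tau\to\infty$, whereas $B_1\ge P_0(Y=0)/2\ge c/\tau$. The median bias detects discreteness as well as asymmetry.

\smallskip\noindent
\textbf{(3)} Steepness cannot be dropped. Let $\mu$ have density $\phi(y)+\varepsilon e^{-|y|}/(1+y^6)$, so that the natural parameter space is $[-1,1]$. Uniformly on it, $P_\lambda$ is within $O(\varepsilon)$ of $\mathcal N(\lambda,1)$ in total variation, in mean and in variance. Hence $B_1=O(\varepsilon)$. But the MLE is confined to $[-1,1]$, so $\Delta_1\ge\Phi(-1)-O(\varepsilon)$.

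\end{document}
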